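# The Communication Cost of Robust Locally Private Degree Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

The degrees of a distributed graph can be estimated under edge local differential privacy (LDP) even when $m$ of the $n$ users lie. The known protocols achieve error $\tilde O((m+\sqrt n)/\epsilon)$, but each user sends $n$ bits to certify one number. We ask how many bits are needed, and make three contributions. First, we prove that every non-interactive protocol with $b$-bit responses, private or not, has error $\Omega(\min\{n,m\sqrt{n/b}\})$ under adaptive poisoning. Second, we match this bound up to logarithmic factors for $b\gtrsim m$, with a public-coin protocol in which sketching errors cancel between the two endpoints of each edge. For constant $\epsilon$ and $m\le n^{1-\Omega(1)}$, the accuracy of the $n$-bit protocols therefore costs $\tilde\Theta(\min\{m^2,n\})$ bits per user. Third, we show that for $m\le\sqrt n$ the cost falls to $\tilde\Theta(m)$ if the liars must fix false inputs before the public coins are drawn.

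## 1 Introduction

In a decentralized social network, each user holds a list of friends and nobody holds the graph. An aggregator who wants to find influential users can ask everyone for a noisy degree. This protects individual edges and takes $O(\log n)$ bits per user. It also lets a user with no friends claim $n-1$ of them.

Roy Chowdhury, Imola and Chaudhuri [1] showed how to limit such lies. Every edge has two witnesses, so a user's claim can be compared with what the others report. Their *Hybrid* protocol has error $\tilde O(1/\epsilon)$ for honest users. Each malicious user is either flagged or estimated to within $\tilde O(\alpha^*)$, where
$$\alpha^*=(m+\sqrt n)/\epsilon .$$
To allow the comparison, every user uploads a randomized copy of their whole adjacency list. This cost is accepted in [1] because general-purpose graph analysis pays it anyway. For degrees alone, it is an exponential increase. **How much of this communication does robustness require?**

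Standard compression suggests that nearly all of it does. If users sample or independently sketch their lists down to $b$ bits, the resulting errors add up to about $n/\sqrt b$, even when nobody lies. We show that the redundancy of the graph can cancel these errors. What remains is a cost for each liar, and we prove that this cost is unavoidable. Our main contributions are:

- **Communication Lower Bounds.** A protocol with error $\alpha$ against $m$ adaptive liars must reveal about $(m/\alpha)^2$ bits about a typical edge. This gives $\alpha=\Omega(\min\{n,m\sqrt{n/b}\})$, with no assumption on the structure or privacy of the protocol.
- **Optimal Protocols with Short Responses.** Our protocol *CrossSketch* satisfies pure edge LDP, runs in polynomial time, and keeps the honest error of *Hybrid*. For $b\gtrsim m$ its malicious error is $\tilde O(\alpha^*+m\sqrt{n/b})$. Against polylogarithmically many liars, polylogarithmically many bits are thus as good as $n$. A variant without public randomness has error $\tilde O(\alpha^*)$ with $\tilde O(m\sqrt n)$ bits.
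- **A Quadratic Separation Between Attacks.** For constant $\epsilon$ and $m\le\sqrt n$, error $\tilde O(\sqrt n)$ costs $\tilde\Theta(m)$ bits under oblivious input poisoning and $\tilde\Theta(m^2)$ bits under adaptive poisoning.

Our adaptive adversary is the strong contamination adversary of [2], which is more powerful than the adversary of [1]. This strengthens our upper bounds and narrows our main lower bound. Sec. 9.2 says what is left open in the weaker model.

| Protocol | Attack | Bits per user | Error | Source |
|---|---|---|---|---|
| Laplace | response | $\log n$ | $n$ | [1] |
| *Hybrid* | response | $n$ | $\alpha^*$ | [1] |
| *SimpleSketch* | adaptive | $b$ | $\alpha^*+(m+\sqrt n)\sqrt{n/b}$ | Thm. 3 |
| *CrossSketch* | adaptive | $b\gtrsim m$ | $\alpha^*+m\sqrt{n/b}$ | Thm. 4 |
| *CrossSketch*, no public coins | adaptive | $b\gtrsim m$ | $\alpha^*+mn/b$ | Thm. 5 |
| Any protocol | adaptive | $b$ | at least $m\sqrt{n/b}$ | Thm. 1 |
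| *CrossSketch* | oblivious input | $m$ | $m+\sqrt n/\epsilon$ | Thm. 6 |
| Any LDP protocol | oblivious input | $b$ | at least $\sqrt{mn/b}$ | Thm. 2 |

*Table 1. Logarithmic factors and the trivial cap $n$ are omitted. Error is the larger of honest and malicious error. Every named protocol has honest error $\tilde O(1/\epsilon)$.*

## 2 Preliminaries

**Notation.** $G$ is a simple undirected graph on $[n]$, $n\ge2$, with adjacency matrix $A$. User $s$ holds row $l_s$ of $A$ and has degree $d_s$. At most $m\ge1$ users are malicious. For a failure probability $\delta$, put $L=\ln(40n^2/\delta)$. We assume $1/n\le\epsilon\le1$ and, in upper bounds, $L\le n$. Tildes and $\gtrsim$ hide powers of $L$.

### 2.1 Edge Local Differential Privacy

**Definition 1.** A randomizer $R$ is *$\epsilon$-edge LDP* if $\Pr[R(l)=y]\le e^\epsilon\Pr[R(l')=y]$ for all outputs $y$ and all lists $l,l'$ that differ in one bit.

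To *privatize* an integer, we add independent noise $\eta\in\mathbb Z$ with $\Pr[\eta=j]\propto e^{-\epsilon|j|/3}$, and clamp the result to $[-B,B]$, where $B=n+\lceil3L/\epsilon\rceil$. The result takes $O(\log n)$ bits. Privatizing every coordinate of a vector with $\ell_1$-sensitivity at most $3$ is $\epsilon$-edge LDP.

## 3 Problem Overview

### 3.1 System Setting

A public random string $\omega$ is drawn independently of $G$. User $s$ computes one response $Y_s$ from $l_s$, $\omega$ and private coins. In a *$b$-bit protocol*, for each $\omega$, each user's response alphabet has size at most $2^b$. Privacy must hold for every $\omega$. The aggregator, who may also have private coins, outputs for each user $t$ an estimate $\hat d_t$, which is a number or the flag $\bot$.

### 3.2 Threat Model

Let $\mathcal M$ be the set of malicious users, with $|\mathcal M|\le m$. We consider two attacks.

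- **Adaptive Poisoning.** The adversary sees $G$, $\omega$ and the intended responses. It then chooses $\mathcal M$ and replaces the responses of those users.
- **Oblivious Input Poisoning.** The adversary chooses $\mathcal M$ and false lists for its members before $\omega$ is drawn. Everyone then follows the protocol.

The response poisoning of [1] lies between these two: $\mathcal M$ is fixed in advance, and its members send arbitrary responses without seeing the others. With $n$ bits, adaptivity costs nothing. Under randomized response, replacing $m$ responses changes the number of reported edges to any user by at most $m$.

### 3.3 A Motivating Attack

Suppose each user splits their list into $k$ buckets and reports a randomly signed sum for each bucket. Two colluders can behave as if they shared an edge of weight $w\gg1$. Every linear identity that follows from the symmetry of $A$ still holds. A range check does not help until $w$ exceeds $\sqrt{n/k}$, the size of an honest bucket sum. A user with $m-1$ accomplices can therefore gain about $m\sqrt{n/k}$ edges. Theorem 1 shows that no protocol, linear or otherwise, avoids a loss of this order.

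## 4 Measuring Robustness

We use the two error measures of [1].

**Definition 2.** A protocol has *honest error* $\alpha_1$ and *malicious error* $\alpha_2$ against a class of attacks if, for every graph and every attack in the class, the following hold together with probability at least $1-\delta$:

- every $t\notin\mathcal M$ has $\hat d_t\ne\bot$ and $|\hat d_t-d_t|\le\alpha_1$;
- every $t\in\mathcal M$ has $\hat d_t=\bot$ or $|\hat d_t-d_t|\le\alpha_2$.

The protocol has *error* $\alpha$ if this holds with $\alpha_1=\alpha_2=\alpha$.

In [1] each condition has its own failure probability, which changes $\delta$ by at most a factor of two.

## 5 Communication Lower Bounds for Robust Protocols

We start with adaptive poisoning. Lower bounds for tabular data treat the users as independent. Here the responses are correlated through shared edges, and Sec. 7 shows that a protocol can gain a great deal from this correlation.

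We instead show that robustness forces leakage. The responses of the users other than $s$ and $t$ do not depend on the bit $A_{st}$. Yet in a robust protocol they determine $d_t-A_{st}$ to within about $\alpha$. Comparing this estimate with $d_t$ predicts $A_{st}$ with advantage about $1/\alpha$. Tolerance of $m$ liars raises the advantage to about $m/\alpha$. The responses and degrees together then hold about $n^2(m/\alpha)^2$ bits of information, although they are only $O(nb)$ bits long.

**Theorem 1.** *Let $\delta\le1/5$ and $b\ge\log_2n$. If a $b$-bit protocol, private or not, has error $\alpha$ against adaptive poisoning, then*
$$2\alpha+1\ \ge\ \tfrac1{100}\min\big\{n,\ m\sqrt{n/b}\big\}.$$

For protocols that compress first and add noise afterwards, a weaker adversary suffices. Say that a protocol has *$b$-bit summaries* if each response is a randomized function of $\omega$ and a $b$-bit value, and this value is determined by $\omega$ and the user's list. All named protocols in Table 1 have this form.

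**Corollary 1.** *For protocols with $b$-bit summaries, Theorem 1 holds against an adversary who sees only $G$ and $\omega$, and who only falsifies input lists. If there is no public randomness, it holds for input poisoning exactly as defined in [1].*

Next we consider oblivious input poisoning. The idea is that an honest user who may be adjacent to any of $m$ suspects can spend only $b/m$ bits on a typical one.

**Theorem 2.** *Let $\delta\le1/5$ and $m\le n/2$. If a $b$-bit $\epsilon$-edge LDP protocol has error $\alpha$ against oblivious input poisoning, then*
$$2\alpha+1\ \ge\ \tfrac1{85}\min\big\{n,\ \sqrt{mn/b}\big\}.$$

Finally, privacy has a cost however long the responses are. We record this routine adaptation of the arguments in [1, 2, 3] for completeness.

**Fact 1.** *For $\delta\le1/5$, an $\epsilon$-edge LDP protocol with error $\alpha$ against adaptive poisoning has $2\alpha+1\ge\frac1{80}\min\{n,\alpha^*\}$.*

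The proofs are in App. A.

## 6 Shortening Responses with Sketches

We first describe a baseline and the decoder that all our protocols share. A *hash pair* $(h_g,\sigma_g)$ consists of independent uniformly random functions $h_g:[n]\to[k]$ and $\sigma_g:[n]\to\{\pm1\}$. The CountSketch [4] of a list $l$ is the vector
$$\mathrm{CS}_g(l)[j]=\sum_{u:\,h_g(u)=j}\sigma_g(u)\,l[u],\qquad j\in[k].$$

Each response will contain a claimed degree $\tilde d_s$. From the response of $s$ alone, the aggregator also computes a number $T_{st}$ for each $t\ne s$, the *testimony* of $s$ about $t$. Clipping the testimonies limits the influence of each liar. The sum of the testimonies about $t$ will approximate $(Cd)_t$ for a known matrix $C$ close to the identity. The aggregator uses these sums to correct the few false claims.

> **Algorithm 1: Repair.** Parameters: a matrix $C$ and thresholds $\tau,\lambda>0$.
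>
> 1. For each $t$, set $w_t=\sum_{s\ne t}\mathrm{clip}_{[-\tau,\tau]}(T_{st})$.
> 2. Set $\hat d=\tilde d$ and $\beta=2B$.
> 3. While $\beta\ge8\lambda$: compute $r=C\hat d-w$, subtract $r_t$ from $\hat d_t$ for every $t$ with $|r_t|>\beta/4$, and halve $\beta$.
> 4. Return $\hat d$.

In *SimpleSketch*, each user $s$ has an independent public hash pair $(h_s,\sigma_s)$. The user privatizes $d_s$ and $\mathrm{CS}_s(l_s)$, and sends the results $\tilde d_s$ and $q_s$. The aggregator runs *Repair* with $T_{st}=\sigma_s(t)\,q_s[h_s(t)]$ and $C=I$. The thresholds for each theorem below are given in its proof in App. B.

**Theorem 3.** *For $1\le k\le n$, SimpleSketch is $\epsilon$-edge LDP and uses $O(k\log n)$ bits. Against adaptive poisoning, it has honest error $3L/\epsilon$ and malicious error*
$$O\Big(\frac{\sqrt{nL}+mL}{\epsilon}+(m+\sqrt n)\sqrt{nL/k}\Big).$$

This matches the lower bounds when $m\ge\sqrt n$. For smaller $m$, the hash collisions of the honest users do more harm than the attack.

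## 7 Improving Malicious Error with Cancellation

Suppose $u$ shares a bucket with $t$ in the sketch of $s$. Then the bit $A_{su}$ pollutes the testimony of $s$ about $t$. But $u$ also knows this bit, and could subtract it in its own testimony. The difficulty is that $u$ must do so for every target $t$ with one short response.

We achieve this by dividing the users into $k$ random groups, with one hash pair per group. The total pollution caused by $u$ then depends only on how many neighbors $u$ has in each group, and these $k$ numbers serve for all targets. Using many groups matters too. Any two users share a bucket in only $O(L)$ of the $k$ hash pairs, so one false degree cannot hide another.

Define
$$K_g(t,u)=\sigma_g(t)\sigma_g(u)\mathbf 1[h_g(t)=h_g(u)],\qquad C_{tu}=\frac1k\sum_{g=1}^kK_g(t,u).$$

> **Algorithm 2: CrossSketch.**
>
> *Public string.* Independent hash pairs $(h_g,\sigma_g)$ for $g\in[k]$, and an independent uniformly random grouping $\gamma:[n]\to[k]$.
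>
> *User $s$.* Privatize and send:
> 1. the degree $d_s$, giving $\tilde d_s$;
> 2. the sketch $\mathrm{CS}_{\gamma(s)}(l_s)$, giving $q_s$;
> 3. the group degrees $\big(\sum_{u:\gamma(u)=g}l_s[u]\big)_{g\in[k]}$, giving $z_s$.
>
> *Data aggregator.* Run *Repair* with the matrix $C$ and
> $$T_{st}=\sigma_{\gamma(s)}(t)\,q_s[h_{\gamma(s)}(t)]-\sum_{g}K_g(t,s)\,z_s[g]+C_{ts}\,\tilde d_s .$$

The second term of $T_{st}$ cancels the pollution. The third term centers the second, so that honest testimonies are small enough to be clipped at $\tilde O(\sqrt{n/k}+1/\epsilon)$.

**Theorem 4.** *For $24mL\le k\le n$, CrossSketch is $\epsilon$-edge LDP and uses $O(k\log n)$ bits. Against adaptive poisoning, it has honest error $3L/\epsilon$ and malicious error*
$$O\Big(\frac{\sqrt{nL}+mL}{\epsilon}+mL\sqrt{n/k}\Big).$$
*If the noise is omitted, it has honest error $0$ and malicious error $O(mL\sqrt{n/k})$.*

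The protocol never outputs $\bot$, so it estimates the true degrees of the liars as well. The cancellation holds for every value of the public string. We can therefore fix the string and obtain a protocol in the original setting of [1].

**Theorem 5.** *For $24mL\le k\le n$, there is a fixed string $\omega$ with which CrossSketch has honest error $3L/\epsilon$ and malicious error $\tilde O(\alpha^*+mn/k)$ against adaptive poisoning.*

## 8 Results for Oblivious Input Poisoning

The attack of Sec. 3.3 needs all accomplices to push in the same direction, which requires knowing the signs. If the false lists are fixed first, their collision errors have random signs and largely cancel. We can then use a smaller threshold $\lambda$.

**Theorem 6.** *For $24mL^2\le k\le n$, CrossSketch has honest error $3L/\epsilon$ and malicious error $O(m+\sqrt{nL}/\epsilon+L^2)$ against oblivious input poisoning.*

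This is the input poisoning guarantee of *Hybrid*, up to logarithmic terms, with $\tilde O(m)$ bits in place of $n$.

## 9 Discussion

### 9.1 Optimality of the Protocols

**Corollary 2.** *Let $n^{-O(1)}\le\delta\le1/5$, let $n$ be large, and let $c$ be a sufficiently large constant. The following hold for $\epsilon$-edge LDP protocols.*

1. *Suppose $b\ge cm\log^2n$, or suppose $m\ge\sqrt n$ and $b\ge c\log n$. The optimal error of $b$-bit protocols against adaptive poisoning is*
$$\tilde\Theta\Big(\min\Big\{n,\ \frac{m+\sqrt n}{\epsilon}+m\sqrt{\frac nb}\Big\}\Big).$$
2. *Suppose $\alpha^*\le n^{1-\Omega(1)}$ and $m=\Omega(\epsilon^{-2})$. Error $\tilde O(\alpha^*)$ against adaptive poisoning costs $\tilde\Theta(\epsilon^2\min\{m^2,n\})$ bits.*
3. *Suppose $\epsilon$ is constant and $m\le\sqrt n$. Error $\tilde O(\sqrt n)$ against oblivious input poisoning costs $\tilde\Theta(m)$ bits.*

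*Proof.* For (1), take $k=\min\{n,\Theta(b/\log n)\}$. Use Theorem 3 if $m\ge\sqrt n$ and Theorem 4 otherwise, and project the estimates to $[0,n]$. Theorem 1 and Fact 1 give the lower bound.

For (2), $m\sqrt{n/b}=\alpha^*$ holds at $b=\Theta(\epsilon^2\min\{m^2,n\})$. Up to logarithmic factors this value lies in the range of (1), and Theorem 1 rules out shorter responses.

Part (3) follows from Theorems 2 and 6. ∎

The saving does not depend on a long download. Newman's argument [5] shortens the public string to $O(L)$ bits, non-constructively. Each proof in App. B gives a sufficient event for success whose definition depends only on $A$, or on $A$, $\mathcal M$ and the false lists. There are at most $2^{3n^2}$ such choices. By Hoeffding's inequality and a union bound, there is a list of $\lceil2n^2/\delta^2\rceil$ strings whose average failure probability is at most $2\delta$ for every choice. It suffices to broadcast a random index into this list.

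### 9.2 Remaining Gaps

Three gaps remain. We state them for constant $\epsilon$ and $m<\sqrt n$.

**Very short responses.** For $b\ll m$, we only know that the optimal error lies between about $\sqrt n+m\sqrt{n/b}$ and $n/\sqrt b$.

**Non-adaptive response poisoning.** Against the response poisoning of [1], the cost of error $\tilde O(\sqrt n)$ for public-coin protocols lies between about $m$ and $m^2$ bits. Our quadratic separation is thus a statement about when the adversary acts. It does not separate input from response poisoning at equal timing.

**No public randomness.** Against adaptive poisoning, the cost of error $\tilde O(\sqrt n)$ without public coins lies between about $m^2$ and $m\sqrt n$ bits.

Our results are asymptotic, and we report no experiments.

## 10 Related Work

*Poisoning of LDP Graph Protocols.* The closest work is [1], which introduced the problem, the two error measures, and the idea of checking a claimed degree against other users' reports. Later papers give attacks on degree centrality and clustering coefficients [6] and on triangle counts [7]. Communication-efficient triangle counting is studied without malicious users in [8]. We know of no earlier trade-off between communication and robustness for degrees.

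*Poisoning of Tabular Data.* Cheu, Smith and Ullman [3] showed that local privacy amplifies manipulation, and used public random signs to limit it. Acharya, Sun and Zhang [2] proved bounds under communication constraints for learning and testing distributions, using transport distance in the Hamming metric. *SimpleSketch* follows these approaches, and the distance functions in our proof of Theorem 1 are a dual form of the transport idea. Their users hold independent samples, so neither the cancellation nor the edge-leakage argument arises there. Sun, Imola and He [9] give recent cryptographic and server-side defenses for histograms.

*Distributed Sketching.* Without privacy or liars, our setting is the referee model of Becker et al. [10], whose lower bounds reconstruct the graph from the messages. Theorem 1 is a quantitative relative of that method. Cancelling an edge between the linear sketches of its endpoints is central to Ahn, Guha and McGregor [11]. Giving different hash pairs to different groups of users appears in private heavy hitters [12]. *Repair* is a standard greedy sparse recovery procedure for incoherent matrices; see [13]. Byzantine graph algorithms in the congested clique have addressed connectivity and hereditary properties [14, 15].

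## 11 Conclusion

Robust degree estimation does not need full adjacency lists unless there are about $\sqrt n$ liars. Below that point, for constant $\epsilon$, its cost is quadratic in the number of adaptive liars and linear in the number of oblivious ones. Both sides of the quadratic bound come from the fact that exactly two users know each edge. This lets sketching errors cancel, and it forces a robust protocol to reveal something about a typical edge.

## A Proofs of the Lower Bounds

### A.1 Preliminary Results

Information is measured in nats. We use four standard facts:

- $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ (Pinsker's inequality).
- $\mathrm{KL}\le\chi^2$.
- $\sum_iI(X_i;Z)\le I((X_i)_i;Z)$ when the $X_i$ are independent.
- A binomial variable with mean $\mu$ is at least $\lfloor\mu\rfloor$ with probability at least $1/2$.

**Lemma 1.** *Let $X\sim\mathrm{Bern}(p)$, and let $Z$ have law $\mu^x$ given $X=x$.*

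*(a) $I(X;Z)\ge2p(1-p)\,\mathrm{TV}(\mu^0,\mu^1)^2$.*

*(b) If $p=1/2$ and $\mu^1\le e\mu^0$ pointwise, then $\chi^2(\mu^1\|\mu^0)\le15\,I(X;Z)$.*

*Proof.* (a) Let $\mu$ be the law of $Z$ and let $\Delta=\mathrm{TV}(\mu^0,\mu^1)$. Then $\mathrm{TV}(\mu^1,\mu)=(1-p)\Delta$ and $\mathrm{TV}(\mu^0,\mu)=p\Delta$. Apply Pinsker's inequality to both terms of $I(X;Z)=p\,\mathrm{KL}(\mu^1\|\mu)+(1-p)\,\mathrm{KL}(\mu^0\|\mu)$.

(b) Pinsker's inequality for the posterior of $X$ gives
$$I(X;Z)\ge\frac14\sum_z\frac{(\mu^1(z)-\mu^0(z))^2}{\mu^1(z)+\mu^0(z)}\ge\frac{\chi^2(\mu^1\|\mu^0)}{4(1+e)}.\qquad∎$$

### A.2 Proof of Theorem 1

Let $a=\lfloor2\alpha\rfloor+1$. Let $Y=(Y_1,\dots,Y_n)$ be the unpoisoned responses. The sets and functions below depend on $\omega$, which we suppress.

**Distance functions.** Call a response vector $y$ *$(t,j)$-high* if, on input $y$, the aggregator outputs a number $\hat d_t\ge j-\alpha$ with probability greater than $1/2$. Let $S_{t,j}$ be the set of $(t,j)$-high vectors that remain so whenever one coordinate other than $t$ is changed. These sets shrink as $j$ grows.

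Let $\mathrm{dist}$ be Hamming distance, with distance $\infty$ to the empty set. For $s\ne t$ define
$$f_t(y,j)=\min\{m+2,\ \mathrm{dist}(y,S_{t,j})\},\qquad f_{st}(y,j)=\min_{y'}f_t(y',j),$$
where $y'$ ranges over the vectors that agree with $y$ outside $\{s,t\}$. Both functions are nonnegative and nondecreasing in $j$. The function $f_{st}$ does not depend on $y_s$ or $y_t$, and
$$0\le f_t-f_{st}\le2.\tag{1}$$

**Claim 1.** *For every fixed graph, $\mathbb E[f_{st}(Y,d_t+a)-f_{st}(Y,d_t)]\ge m/5$.*

*Proof.* Suppose $Y\notin S_{t,d_t}$. By corrupting at most one user other than $t$, the adversary can reach a vector that is not $(t,d_t)$-high. The guarantee for the honest user $t$ then fails with conditional probability at least $1/2$. Hence $\Pr[f_t(Y,d_t)\ne0]\le2\delta$.

Suppose next that $Y$ is within distance $m+1$ of some $y\in S_{t,d_t+a}$. If the distance is exactly $m+1\ge2$, reset one differing coordinate of $y$ other than $t$ to its value in $Y$. In either case we obtain a $(t,d_t+a)$-high vector within distance $m$ of $Y$. If the adversary submits it, then with conditional probability greater than $1/2$ the output is a number $\hat d_t\ge d_t+a-\alpha>d_t+\alpha$. This is a failure whether or not $t$ is malicious. Hence $\Pr[f_t(Y,d_t+a)\ne m+2]\le2\delta$.

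With probability at least $1-4\delta\ge1/5$, neither event occurs, and by (1) the difference in the claim is at least $m$. It is always nonnegative. ∎

**A random graph.** Split the users into sets $P$ and $Q$ of sizes $\lceil n/2\rceil$ and $\lfloor n/2\rfloor$. For $t\in Q$, draw $p_t$ independently and uniformly from $[1/4,3/4]$. Given $p=(p_t)_{t\in Q}$, draw $A_{st}\sim\mathrm{Bern}(p_t)$ independently for $s\in P$ and $t\in Q$. There are no other edges.

For a random variable $F$, write
$$\partial_{st}F=\mathbb E[F\mid p,A_{st}=1]-\mathbb E[F\mid p,A_{st}=0].$$
We apply this to
$$F_t=\frac1a\sum_{i=0}^{a-1}f_t(Y,d_t+i),\qquad F_{st}=\frac1a\sum_{i=0}^{a-1}f_{st}(Y,d_t+i).$$
Let $\langle\cdot\rangle$ denote the average over $p$ and a uniform pair $(s,t)\in P\times Q$.

**Claim 2.** $\langle\partial_{st}F_{st}\rangle\ge m/(5a)$.

*Proof.* Put $d'=d_t-A_{st}$. Given $p$, the bit $A_{st}$ is independent of the tuple consisting of $\omega$, $d'$ and the responses outside $\{s,t\}$. Since $f_{st}$ reads only those responses, the sum defining $F_{st}$ telescopes:
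$$\partial_{st}F_{st}=\frac1a\,\mathbb E\big[f_{st}(Y,d'+a)-f_{st}(Y,d')\ \big|\ p,\ A_{st}=0\big].$$
Under this conditioning $d'=d_t$. Apply Claim 1 to each graph. ∎

**Claim 3.** $\langle\partial_{st}F_t\rangle\le4(m+2)/n$.

*Proof.* The value $\mathbb E[F_t\mid A,p]$ does not depend on $p$. Differentiating the product measure (the Margulis–Russo formula) gives
$$\sum_{s\in P}\partial_{st}F_t=\frac{\partial}{\partial p_t}\mathbb E[F_t\mid p].$$
We have $0\le F_t\le m+2$, and $p_t$ has density $2$ on its interval. So the right side has expectation at most $2(m+2)$. Divide by $|P|\ge n/2$. ∎

**Claim 4.** $\langle\partial_{st}(F_{st}-F_t)\rangle\le8\sqrt{b/n}$.

*Proof.* Let $Z=(\omega,Y,(d_t)_{t\in Q})$. Let $\Delta_{st}$ be the total variation distance between the laws of $Z$ given $(p,A_{st}=1)$ and given $(p,A_{st}=0)$. By (1), $F_t-F_{st}$ is a function of $Z$ with values in $[0,2]$. Hence $|\partial_{st}(F_{st}-F_t)|\le2\Delta_{st}$.

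The edges are independent given $p$, and $\omega$ is independent of $(p,A)$. Lemma 1(a) therefore gives
$$\frac38\sum_{s,t}\mathbb E\,\Delta_{st}^2\le\sum_{s,t}I(A_{st};Z\mid p)\le I(A;Z\mid p)\le(nb+|Q|\log_2n)\ln2\le1.04\,nb.$$
As $|P||Q|\ge n^2/5$, we get $\langle\Delta_{st}^2\rangle\le16b/n$, and so $\langle\Delta_{st}\rangle\le4\sqrt{b/n}$. ∎

Claims 2–4 give
$$\frac m{5a}\le\frac{4(m+2)}n+8\sqrt{\frac bn}.$$
Since $m+2\le3m$, this implies $1/a\le60/n+(40/m)\sqrt{b/n}$. The theorem follows because $a\le2\alpha+1$. ∎

### A.3 Proof of Corollary 1

Consider the protocol in which users send their summaries and the aggregator performs the remaining randomization with its own coins. For each $\omega$, take each user's alphabet to be the set of summaries that some list produces.

The attacks in Claim 1 on this protocol are determined by $G$ and $\omega$. They replace at most $m$ summaries by the summaries of other lists. Using those lists as inputs to the original protocol gives the same output distribution. Without $\omega$, the set $\mathcal M$ and the false lists are fixed once $G$ is fixed, and the guarantees of [1] range over all pairs of a graph and an attack. ∎

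### A.4 Proof of Theorem 2

Let $Q$ be a set of $m$ users, and let $P$ be the other $N\ge n/2$ users. Include each edge between $P$ and $Q$ independently with probability $1/2$. Let $\mu^x_{st}$ be the law of $Y_s$ given $\omega$ and $A_{st}=x$.

Privacy gives $\mu^1_{st}\le e\mu^0_{st}$. For each $s\in P$ we also have $\sum_{t\in Q}I(A_{st};Y_s\mid\omega)\le b$. By Lemma 1(b) and averaging, some $t\in Q$ satisfies
$$\sum_{s\in P}\mathbb E_\omega\,\chi^2(\mu^1_{st}\|\mu^0_{st})\le15Nb/m.\tag{2}$$
Fix this $t$ and let $v$ be its list. Put $\theta=\frac1{30}\sqrt{m/(Nb)}\le1$. We compare two worlds. In both, the users in $Q\setminus\{t\}$ are malicious and use empty lists.

- In the *honest world*, the graph is as drawn and $t$ is honest.
- In the *malicious world*, each missing edge between $P$ and $t$ is then added independently with probability $\theta$. User $t$ is malicious and still uses $v$.

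Given $(\omega,v)$, the responses are independent in each world. Their laws differ only for $s\in P$ with $v_s=0$, where $\mu^0_{st}$ becomes $(1-\theta)\mu^0_{st}+\theta\mu^1_{st}$. By (2), the KL divergence of the malicious law of $(\omega,v,Y)$ from the honest law is at most $15\theta^2Nb/m=1/60$. The total variation distance is thus less than $0.1$.

Let $\mathcal E$ be the event that $\hat d_t$ is a number within $\alpha$ of $\|v\|_1$. It has probability at least $0.8$ in the honest world, and so more than $0.7$ in the malicious world. In the malicious world, $d_t-\|v\|_1\sim\mathrm{Bin}(N,\theta/2)$ is at least $\lfloor N\theta/2\rfloor$ with probability at least $0.5$. The error guarantee holds with probability at least $0.8$.

These three probabilities sum to more than $2$, so the three events can occur together. Hence $\lfloor N\theta/2\rfloor\le2\alpha$, and $2\alpha+1\ge\frac1{60}\sqrt{Nm/b}\ge\frac1{85}\sqrt{nm/b}$. ∎

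### A.5 Proof of Fact 1

Let $\mathcal E$ be the event that $\hat d_1$ is a number in $[-\alpha,\alpha]$. On the empty graph with no attack, $\Pr[\mathcal E]\ge0.8$.

First, join user $1$ to each other user independently with probability $\theta=\min\{1,1/(20\epsilon\sqrt n)\}$, and let user $1$ use the empty list. The KL divergence from the responses on the empty graph is at most $n\theta^2(e^\epsilon-1)^2\le3/400$, so $\Pr[\mathcal E]>0.7$. As in App. A.4, $\lfloor(n-1)\theta\rfloor\le2\alpha$.

Second, join user $1$ to $j=\min\{n-1,\lfloor m/(2\epsilon)\rfloor\}$ fixed users. Each of their responses can be coupled with a response to the empty list so that the two differ with probability at most $\epsilon$. By Markov's inequality, with probability at least $1/2$ fewer than $m$ pairs differ. In that case the adversary substitutes the coupled responses, and a response to the empty list for user $1$. Then $\Pr[\mathcal E]\ge0.3>\delta$, so $j\le2\alpha$.

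The two bounds together give the claim. ∎

## B Proofs of the Protocol Guarantees

### B.1 Preliminary Results

We use the following forms of Bernstein's inequality [16, Sec. 2.8]. Each fails with probability at most $2e^{-L}$.

- **(B1)** A sum of independent centered variables, each bounded by $R$ in absolute value and with total variance at most $v$, has absolute value at most $\sqrt{2vL}+RL$.
- **(B2)** A binomial variable with mean $\mu$ is at most $2\mu+2L$. For $\mu\le1$ this is at most $3L$.
- **(B3)** A linear combination of $J$ distinct noise variables, with coefficients in $[-1,1]$, has absolute value $O((\sqrt{JL}+L)/\epsilon)$.

A single noise variable also exceeds $3L/\epsilon$ in absolute value with probability at most $2e^{-L}$. Each proof below uses these bounds at most $20n^2$ times, so all of them hold together with probability at least $1-\delta$. We work on this event. In particular, clamping never changes an intended response.

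Changing one bit of a list changes each of the at most three parts of a response by one in a single coordinate, before noise. This proves the privacy claims. A response has at most $2k+1$ integers in $[-B,B]$, which proves the length claims.

Let $\eta_s$ be the noise added to the degree of $s$, and put $d^\circ_s=d_s+\eta_s$. Then $\|d^\circ-d\|_\infty\le3L/\epsilon$. Let $T^\circ_{st}$ be the testimony in the absence of poisoning.

**Lemma 2.** *Suppose $C$ has unit diagonal, its other entries are at most $1/(8m)$ in absolute value, and $\|w-Cd^\circ\|_\infty\le\lambda$. Then Repair returns $\hat d_t=d^\circ_t$ for every $t\notin\mathcal M$, and $\|\hat d-d^\circ\|_\infty<8\lambda$.*

*Proof.* Let $x=\hat d-d^\circ$. We show by induction that $x$ is supported on $\mathcal M$ and that $\|x\|_\infty\le\beta$. This holds initially, since $\tilde d$ and $d^\circ$ lie in $[-B,B]^n$ and agree outside $\mathcal M$.

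In an iteration, $r=Cx+(Cd^\circ-w)$. For every $t$,
$$|r_t-x_t|\le m\cdot\frac{\beta}{8m}+\lambda\le\frac\beta4.$$
If $t\notin\mathcal M$, then $|r_t|\le\beta/4$ and $t$ is not updated. An updated coordinate has new error $|x_t-r_t|\le\beta/4$. Any other coordinate has $|x_t|\le|r_t|+\beta/4\le\beta/2$. So the invariant survives halving $\beta$, and the loop ends with $\beta<8\lambda$. ∎

**Lemma 3.** *Suppose $|T^\circ_{st}|\le\tau$ for all $s\ne t$, and $\big|\sum_{s\ne t}T^\circ_{st}-(Cd^\circ)_t\big|\le\lambda_0$ for all $t$. Then $\|w-Cd^\circ\|_\infty\le\lambda_0+2m\tau$ under every adaptive attack.*

*Proof.* Clipping leaves unpoisoned testimonies unchanged. Each replaced response changes at most one summand of $w_t$, by at most $2\tau$. ∎

Finally, fix $t$. The variables $K_g(t,u)=\sigma_g(t)\sigma_g(u)\mathbf 1[h_g(t)=h_g(u)]$, over all hash pairs $g$ and all $u\ne t$, are independent and centered, with variance $1/k$. Indeed, given all the values $h_g(t)$ and $\sigma_g(t)$, they are independent, and their laws do not depend on those values.

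### B.2 Proof of Theorem 3

The testimony $T^\circ_{st}$ equals $A_{st}+\sum_{u\ne t}K_s(t,u)A_{su}$ plus one signed noise variable. By (B1),
$$|T^\circ_{st}|\le\tau:=1+\sqrt{2nL/k}+L+3L/\epsilon.$$
The difference $\sum_{s\ne t}T^\circ_{st}-d^\circ_t$ is a sum of at most $n^2$ independent collision terms and $n$ signed noise variables. By (B1) and (B3), its absolute value is at most $\lambda_0=O(n\sqrt{L/k}+\sqrt{nL}/\epsilon)$. Set $\lambda=\lambda_0+2m\tau$ and apply Lemmas 3 and 2. ∎

### B.3 Proof of Theorem 4

For $s\ne t$, let $N_{ts}=|\{g:h_g(t)=h_g(s)\}|$. This is binomial with mean $1$, and $\sum_{s\ne t}N_{ts}$ is binomial with mean $n-1$. By (B2),
$$N_{ts}\le3L,\qquad\sum_{s\ne t}N_{ts}\le4n.\tag{3}$$
Thus $|C_{ts}|\le3L/k\le1/(8m)$, while $C_{tt}=1$, as Lemma 2 requires.

For all $s$ and $t$, define
$$X_{st}=\sum_uK_{\gamma(s)}(t,u)A_{su},\qquad V_{st}=\sum_u\big(K_{\gamma(u)}(t,s)-C_{ts}\big)A_{su}.$$
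For $s\ne t$, expanding the testimony gives
$$T^\circ_{st}=X_{st}-V_{st}+C_{ts}\eta_s+\nu_{st},\tag{4}$$
where $\nu_{st}$ is a signed sum of $1+N_{ts}$ noise variables from $q_s$ and $z_s$.

**Claim 5.** *$|T^\circ_{st}|\le\tau$ for all $s\ne t$, where $\tau=c_1L(\sqrt{n/k}+1/\epsilon)$ and $c_1$ is an absolute constant.*

*Proof.* Condition on $\gamma$. The term $u=t$ of $X_{st}$ is $A_{st}$, and (B1) applies to the rest. So for all $s$ and $t$, including $s=t$,
$$|X_{st}|\le1+\sqrt{2nL/k}+L.\tag{5}$$

Now condition instead on hash pairs satisfying (3). The terms of $V_{st}$ are independent, because the labels $\gamma(u)$ are. They are centered by the definition of $C$. Each is bounded by $2$ and has variance at most $N_{ts}/k\le3L/k$. By (B1), $|V_{st}|\le L\sqrt{6n/k}+2L$.

The last two terms of (4) involve at most $3L+2$ noise variables. By (B3), they contribute $O(L/\epsilon)$. ∎

**Claim 6.** *For all $t$, $\big|\sum_{s\ne t}T^\circ_{st}-(Cd^\circ)_t\big|\le|X_{tt}|+O(\sqrt{nL}/\epsilon)$.*

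*Proof.* Exchange the names of $s$ and $u$, and use $A_{su}=A_{us}$:
$$\sum_sX_{st}=\sum_{s,u}K_{\gamma(u)}(t,s)A_{su}=\sum_sV_{st}+(Cd)_t.$$
Also $V_{tt}=0$, since $K_g(t,t)=C_{tt}=1$. Summing (4) over $s\ne t$ therefore gives the exact identity
$$\sum_{s\ne t}T^\circ_{st}-(Cd^\circ)_t=-X_{tt}-\eta_t+\sum_{s\ne t}\nu_{st}.\tag{6}$$
By (3), the right side contains at most $5n$ distinct noise variables. Apply (B3). ∎

By (5) and $L\le n$, the bound of Claim 6 is at most $\lambda_0=c_2\sqrt{nL}/\epsilon$ for an absolute constant $c_2$. Set $\lambda=\lambda_0+2m\tau$. Lemmas 3 and 2 give honest error $3L/\epsilon$ and malicious error $8\lambda+3L/\epsilon$.

Without noise, $d^\circ=d$, and Claim 5 holds with $\tau=c_1L\sqrt{n/k}$. By (5) and (6), we may take $\lambda_0=\tau$. The same lemmas give the last statement of the theorem. ∎

### B.4 Proof of Theorem 5

By (B2), some string $\omega$ satisfies (3) and makes every group and every bucket have size at most $2n/k+2L$. Fix it. For every graph,
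$$|X_{st}|\le2n/k+2L,\qquad|V_{st}|\le3L(2n/k+2L)+3Ln/k.$$
The noise bounds and the identity (6) are unchanged. So Lemma 3 applies with
$$\tau=O(Ln/k+L^2+L/\epsilon),\qquad\lambda_0=O(n/k+\sqrt{nL}/\epsilon).$$
Set $\lambda=\lambda_0+2m\tau$ and apply Lemma 2. ∎

### B.5 Proof of Theorem 6

Let $A'$ be the matrix whose rows are the lists actually used, and let $D=A'-A$. We may treat $\mathcal M$ and $D$ as fixed, since they are independent of $\omega$ and of the noise.

The proof of Claim 5 did not use symmetry, so it also applies to $A'$. With the same $\tau$, no testimony is clipped. Compare the run on $A'$ with the run on $A$ that uses the same noise. Put $\mathcal M_t=\mathcal M\setminus\{t\}$. Since $X_{st}$ and $V_{st}$ are linear in row $s$,
$$w_t-\sum_{s\ne t}T^\circ_{st}=\sum_{s\in\mathcal M_t}D_{st}+\sum_g\sum_{u\ne t}c_{gu}K_g(t,u)-\sum_u\xi_u,$$
where
$$c_{gu}=\sum_{s\in\mathcal M_t:\ \gamma(s)=g}D_{su},\qquad\xi_u=\sum_{s\in\mathcal M_t}\big(K_{\gamma(u)}(t,s)-C_{ts}\big)D_{su}.$$
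The first sum is at most $m$ in absolute value.

For the second sum, let $m_g$ be the number of malicious users in group $g$. By (B2), $|c_{gu}|\le m_g\le3L$. Given $\gamma$, the terms are independent and centered, with total variance at most
$$\frac nk\sum_gm_g^2\le\frac{3Lmn}k\le n.$$
By (B1), the sum is $O(\sqrt{nL}+L^2)$.

For the third sum, let $n_g=|\{s\in\mathcal M_t:h_g(s)=h_g(t)\}|$. By (B2), $n_g\le3L$, and by (3), $\sum_gn_g\le3Lm$. Given the hash pairs, the $\xi_u$ are independent, centered and bounded by $6L$. Each has variance at most
$$\frac1k\sum_gn_g^2\le\frac{9L^2m}k\le1.$$
By (B1), this sum is also $O(\sqrt{nL}+L^2)$.

Combining these bounds with Claim 6 and (5) for the true graph gives
$$\|w-Cd^\circ\|_\infty\le\lambda:=c_3\big(m+\sqrt{nL}/\epsilon+L^2\big)$$
for an absolute constant $c_3$. Lemma 2 completes the proof. ∎
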